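# Global Uniqueness of Archetypal Analysis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Archetypal analysis (AA) fits a polytope with $K$ vertices inside the convex hull of $N$ observations in $\mathbb R^M$. Its known uniqueness theorem excludes linear transformations of a given solution, but not other solutions that fit equally well. We compare all global minimizers. For data outside an algebraic hypersurface, any two of them reconstruct all but $K(M+8K)$ observations identically, however large $N$ is. For such data, a solution with affinely independent archetypes is the only one if, for each ordered pair of archetypes, enough observations use the first and not the second. At least one such observation per pair is necessary. For samples from any density whose support is a smooth or strictly convex body, the archetypes are unique with probability at least $1-e^{-cN}$, with no assumption on the factors. Finally, we give an open set of data on which the earlier conditions hold and uniqueness fails.

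## 1. INTRODUCTION

Matrix decompositions are often fitted so that their components can be interpreted, which presupposes that the data determine the components. Archetypal analysis, due to Cutler and Breiman [1], approximates $X\in\mathbb R^{M\times N}$ by solving

$$\min_{C,S}\ \|X-XCS\|_F^2, \tag{1.1}$$

where $C\in\mathbb R^{N\times K}$ and $S\in\mathbb R^{K\times N}$ are non-negative with unit column sums. The columns of $XC$ are the archetypes.

Mørup and Hansen [2, Theorem 1] stated that if $(C,S)$ and $(CQ^{-1},QS)$ are both solutions, then $Q$ is a permutation, provided that

$$\forall k\ \exists n:\quad c_{nk}>0,\quad c_{nl}=0\ \ (l\ne k). \tag{1.2}$$

Their journal version [3] adds the condition

$$\forall k\ \exists n:\quad s_{kn}>0,\quad s_{ln}=0\ \ (l\ne k), \tag{1.3}$$

and this is the uniqueness theorem recorded in the recent survey [4, Theorem 2]. It concerns only competitors of the form $(CQ^{-1},QS)$. Osting et al. [5] proved consistency of AA along subsequences, and pointed out that neither the sample problem nor the population problem need have a unique solution. Javadi and Montanari [6] study a different estimator under an assumed uniqueness condition on noiseless data. For exact non-negative matrix factorization (NMF), Laurberg et al. [7] showed that nested supports prevent uniqueness.

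Best approximations from a *fixed* closed semi-algebraic set are generically unique [8]. That result does not apply to (1.1), where the feasible reconstructions move with $X$. In this paper we establish the following.

- For generic data, any two global minimizers agree on all but a number of observations bounded independently of $N$ (Theorem 1).
- A count of zeros in $S$ certifies that a global minimizer is the only one. Neither (1.2) nor (1.3) is required (Theorem 2).
- Large samples from broad classes of distributions have unique archetypes (Theorems 3 and 4).
- Conditions (1.2) and (1.3) together do not imply uniqueness, even generically, and (1.2) alone does not exclude rotations (Theorem 5).

## 2. THE PRINCIPAL CONVEX HULL OF GENERIC DATA

We assume $K\ge2$, since for $K=1$ the archetype is the mean. For a feasible $\theta=(C,S)$, let $f(X,\theta)$ be the loss in (1.1). A *solution* always means a global minimizer, and $f^*(X)$ is the minimum. Put

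$$Z=XC,\qquad Y=ZS,\qquad R=X-Y,\qquad W=RS^\top,$$

with columns $z_k,y_n,r_n,w_k$. Let $H$ be the convex hull of the data and $P$ that of the archetypes. At a solution, $y_n$ is the nearest point $\pi_P(x_n)$ of $P$ to $x_n$. The flat

$$L_n=\operatorname{aff}\{z_k:s_{kn}>0\}$$

has a direction space, which we denote by $D_n$. Primes mark the same objects for a second pair $\theta'$.

The first-order conditions at a solution are

$$r_n\cdot(z_k-y_n)\le0,\quad\text{with equality if }s_{kn}>0, \tag{2.1}$$

$$w_k\cdot(x_n-z_k)\le0,\quad\text{with equality if }c_{nk}>0. \tag{2.2}$$

We call a feasible $\theta$ *stationary* if it satisfies the equalities in (2.1) and (2.2). Equivalently, $\theta$ is a critical point of $f(X,\cdot)$ on the affine hull of the smallest face of the feasible polytope containing $\theta$.

Observation $n$ is *passive* for $\theta$ if $c_{nk}w_k=0$ for all $k$. This includes every observation whose row of $C$ is zero. At a solution it also includes every interior point of $H$, by (2.2).

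### 2.1. Generic data

We use the following standard facts of real algebraic geometry [10].

- Projections of semi-algebraic sets are semi-algebraic, and a real polynomial has finitely many critical values.
- Outside a semi-algebraic subset of $\mathbb R^d$ of dimension less than $d$, a given semi-algebraic function on $\mathbb R^d$ is differentiable.
- Outside such a subset, a given semi-algebraic set in $\mathbb R^d\times\mathbb R$ with finite fibres is locally the union of the graphs of continuous functions $\tau_1<\dots<\tau_j$.
- Such a subset lies in the zero set of a non-zero polynomial.

**Lemma 1.** *For each $M,N,K$ there is a non-zero polynomial on $\mathbb R^{M\times N}$ such that every $X$ outside its zero set has the following properties.*

*(a) Any $M+1$ or fewer observations are affinely independent.*

*(b) Any two solutions satisfy $R-WC^\top=R'-W'C'^\top$.*

*(c) If a solution $\theta$ for $X$ is stationary for $X+\varepsilon E$ for all small $|\varepsilon|$, then it is a solution for $X+\varepsilon E$ for all sufficiently small $|\varepsilon|$.*

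*Proof.* Property (a) asks that finitely many Gram determinants do not vanish.

The function $f^*$ is semi-algebraic, so we may require it to be differentiable at $X$. For a solution $\theta$, the non-negative function $f(\cdot,\theta)-f^*$ vanishes at $X$. Hence
$$\nabla f^*(X)=2R(I-CS)^\top=2(R-WC^\top),$$
which gives (b).

The set $\{(X,f(X,\theta)):\theta\text{ stationary for }X\}$ is semi-algebraic. Its fibres are finite, because the feasible polytope has finitely many faces. We may therefore require that near $X$ it consists of continuous graphs $\tau_1<\dots<\tau_j$, where $\tau_1=f^*$. In (c), the continuous function $f(X+\varepsilon E,\theta)$ lies on these graphs and starts on the lowest. It therefore stays on the lowest for small $|\varepsilon|$. □

We call such $X$ *generic*. Generic matrices form an open set of full measure. Differentiating the optimal value, as in (b), is the device used in [8], and (c) is in the spirit of the generic stability results of [9].

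### 2.2. Agreement between solutions

Because of the terms $WC^\top$ and $W'C'^\top$, Lemma 1(b) does not say that the residuals agree. We obtain more by perturbing the data in ways that keep both solutions optimal.

**Theorem 1.** *Let $X$ be generic and let $\theta,\theta'$ be solutions. Then*

$$y_n=y_n'\qquad\text{and}\qquad L_n=L_n' \tag{2.3}$$

*for all but at most $8K^2$ of the observations that are passive for $\theta$. In particular, (2.3) holds for all but at most*
$$\kappa=K(M+8K)$$
*of the $N$ observations.*

*Proof.* Let $J$ be any set of observations passive for $\theta$. We first show that all but $4K^2$ of the $n\in J$ satisfy

$$n\text{ is passive for }\theta',\qquad y_n'=y_n,\qquad D_n'\subseteq D_n. \tag{2.4}$$

*Perturbations that preserve both solutions.* Put $B=[C,\ C',\ S^\top,\ S'^\top]\in\mathbb R^{N\times4K}$. Let $\mathcal E$ be the linear space of matrices $E=(e_1,\dots,e_N)$ with

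$$e_n=0\ \ (n\notin J),\qquad e_n\perp D_n\ \ (n\in J),\qquad EB=0.$$

Replace $X$ by $X+\varepsilon E$ with $E\in\mathcal E$, keeping $\theta$ and $\theta'$ fixed. Then $Z,Y,W$ and $Z',Y',W'$ are unchanged, and both residual matrices increase by $\varepsilon E$.

For $\theta$, the equalities in (2.1) persist because $e_n\perp D_n$. Those in (2.2) persist because $c_{nk}>0$ implies $e_n=0$ or $w_k=0$. By Lemma 1(c), $\theta$ remains a solution for small $|\varepsilon|$. By Lemma 1(b),

$$\|R+\varepsilon E\|_F^2-\|R'+\varepsilon E\|_F^2=2\varepsilon\langle E,R-R'\rangle=2\varepsilon\big(\langle EC,W\rangle-\langle EC',W'\rangle\big)=0.$$

So $\theta'$ also remains a solution. Its equalities (2.1) and (2.2), compared at zero and non-zero $\varepsilon$, give

$$e_n\perp D_n',\qquad e_n\perp w_k'\ \text{ whenever }c_{nk}'>0. \tag{2.5}$$

*The supply of perturbations.* A subspace of codimension at most $c$ in an orthogonal sum $\bigoplus_nV_n$ projects onto all but at most $c$ of the summands. Indeed, each failure supplies a non-zero vector of $V_n$ orthogonal to the subspace, and these vectors are independent.

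Let $D$ be the direction space of $\operatorname{aff}P$. Then $\dim D\le K-1$ and
$$D_n^\perp=(D\cap D_n^\perp)\oplus D^\perp .$$
On $\bigoplus_{n\in J}(D\cap D_n^\perp)$, the equation $EB=0$ imposes at most $4K(K-1)$ scalar conditions. The space $\mathcal E$ also contains $e\alpha^\top$ whenever $e\in D^\perp$, $\alpha$ is supported on $J$, and $\alpha^\top B=0$. The last equation imposes at most $4K$ conditions on $\alpha$.

Applying the preceding observation to both families, all but $4K(K-1)+4K=4K^2$ of the $n\in J$ satisfy
$$\{e_n:E\in\mathcal E\}=D_n^\perp .$$

*Proof of (2.4).* Fix such an $n$. By (2.5), $D_n'\subseteq D_n$, and $w_k'\in D_n$ whenever $c_{nk}'>0$.

For such a $k$, (2.2) says that $x_n$ maximizes $x\mapsto w_k'\cdot x$ over $H$. Since $r_n\perp D_n$, the point $y_n$ is also a maximizer. But $y_n$ is a combination with positive weights of archetypes spanning $L_n$, so $y_n+tw_k'\in P\subseteq H$ for small $t>0$. This forces $w_k'=0$.

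Thus $n$ is passive for both solutions, and Lemma 1(b) gives $r_n=r_n'$. This proves (2.4).

*Conclusion.* Take $J$ to be the set of all observations passive for $\theta$. Those satisfying (2.4) are passive for $\theta'$, so we may apply the argument to them with $\theta$ and $\theta'$ exchanged. With at most $4K^2$ further exceptions we get $D_n\subseteq D_n'$, and hence (2.3).

Finally, if $w_k\ne0$, then (2.2) places the observations with $c_{nk}>0$ in a hyperplane. By Lemma 1(a) there are at most $M$ of them. So at most $KM$ observations are not passive. □

### 2.3. Global uniqueness of AA

We first note that it suffices to identify the archetypes.

**Lemma 2.** *Let $X$ be generic. If all solutions have the same $Z$ up to the order of its columns, then the same is true of $C$.*

*Proof.* For $N\le M+1$ this follows from Lemma 1(a). Otherwise $H$ has non-empty interior. An archetype in the interior could be moved slightly, directly away from another archetype (in any direction if the two coincide). The new polytope would contain $P$, giving a solution with different archetypes.

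So each $z_k$ lies on a supporting hyperplane of $H$. Its weights are carried by the affinely independent observations on that hyperplane, and are therefore unique. □

We say that observation $n$ *separates $k$ from $l$* if $s_{kn}>0$ and $s_{ln}=0$.

**Theorem 2.** *Let $(C,S)$ be a solution with affinely independent archetypes.*

*(i) Suppose that $X$ is generic and that, for all $k\ne l$, more than $8K^2$ passive observations separate $k$ from $l$. Then every solution equals $(C\Pi,\Pi^\top S)$ for a permutation matrix $\Pi$. The counting hypothesis holds, in particular, if each ordered pair is separated by more than $\kappa$ observations of any kind.*

*(ii) For any $X$, if for some $k\ne l$ no observation separates $k$ from $l$, then there is a continuum of solutions $(CQ^{-1},QS)$ with different archetypes.*

*Proof.* (i) Let $\theta'$ be any solution, and fix $k$. By Theorem 1, for each $l\ne k$ some observation $n(l)$ separates $k$ from $l$ and satisfies (2.3).

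For subsets of an affinely independent set, the intersection of the affine hulls is the affine hull of the intersection. Hence

$$\{z_k\}=\bigcap_{l\ne k}L_{n(l)}=\bigcap_{l\ne k}L'_{n(l)}. \tag{2.6}$$

Thus every $z_k$ lies in $\operatorname{aff}P'$, so the $K$ archetypes of $\theta'$ are affinely independent too. The right side of (2.6) is then the affine hull of some of them. As it is the single point $z_k$, this point is an archetype of $\theta'$.

Hence $Z'=Z\Pi$. Lemma 2 gives $C'=C\Pi$. Since $P'=P$ we have $Y'=Y$, and uniqueness of barycentric coordinates gives $S'=\Pi^\top S$. The last assertion holds because at most $KM$ observations are not passive.

(ii) Replace the column $c_k$ by $(1-t)c_k+tc_l$, and replace each pair $(s_{kn},s_{ln})$ by

$$\Big(\frac{s_{kn}}{1-t},\ \ s_{ln}-\frac{t\,s_{kn}}{1-t}\Big).$$

This change has the form $(CQ^{-1},QS)$ and preserves column sums. It preserves non-negativity for small $t>0$, because $s_{kn}>0$ implies $s_{ln}>0$. It moves $z_k$ towards $z_l$. □

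Part (ii) is the AA form of the NMF obstruction in [7]. Part (i) shows that, for generic data, avoiding this obstruction by a margin independent of $N$ excludes every competing solution. The separating observations need not be pure as in (1.3): each may mix $K-1$ archetypes.

## 3. RESULTS

We now consider three kinds of data. For the first two, $M\ge2$ and $K$ are fixed, and the observations are drawn independently from a distribution $\mu$ that has a density and whose support is a convex body $\Omega$. The sample is then generic almost surely.

We say that *the archetypes are unique* if all solutions have the same $Z$ up to order. They then have the same $Y$ and, by Lemma 2, the same $C$ up to order. If the archetypes are affinely independent, $S$ is determined as well. We allow $K>M+1$.

Our tool is the following consequence of (2.1):

$$y_n=y_n',\quad s_{kn}>0,\quad s_{kn}'>0\quad\Longrightarrow\quad r_n\perp z_k-z_k'. \tag{3.1}$$

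Call a sequence of generic data sets in $\Omega$ *admissible* if their sizes tend to infinity and their empirical measures converge weakly to $\mu$. Every non-empty relatively open subset of $\Omega$ then eventually contains more than $\kappa$ observations. The optimality assertion in the next lemma is the consistency argument of [5].

**Lemma 3.** *Suppose that $\Omega$ is not a polytope with fewer than $K$ vertices. Choose two solutions for each member of an admissible sequence. After passing to a subsequence and relabelling, both archetype matrices converge to the same $Z^*$. This limit minimizes $\int\operatorname{dist}^2(x,\operatorname{conv}Z)\,d\mu$ over $\Omega^K$, and $P^*=\operatorname{conv}Z^*$ has $K$ vertices.*

*Proof.* By compactness we may assume that the two matrices have limits $Z^*$ and $Z^{**}$. The map $(x,Z)\mapsto\pi_{\operatorname{conv}Z}(x)$ is uniformly continuous on $\Omega\times\Omega^K$, so the mean losses converge uniformly to the integral. Every point of $\Omega$ is a limit of observations. Hence both limits are minimizers.

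Put $P^{**}=\operatorname{conv}Z^{**}$. Theorem 1 gives $\int\|\pi_{P^*}-\pi_{P^{**}}\|\,d\mu=0$. The two projections thus agree on $\Omega$, and so do their images $P^*$ and $P^{**}$.

If $P^*$ had fewer than $K$ vertices, adding a point of $\Omega\setminus P^*$ would lower the integral. So $Z^*$ and $Z^{**}$ both list the $K$ vertices of $P^*$. □

**Smooth or strictly convex data clouds:** A convex body is smooth if each boundary point has exactly one supporting hyperplane. It is strictly convex if its boundary contains no segment.

**Theorem 3.** *If $\Omega$ is smooth or strictly convex, there are $c>0$ and $N_0$, depending on $\mu$ and $K$, such that for $N\ge N_0$ the archetypes are unique with probability at least $1-e^{-cN}$.*

*Proof.* We show that, along the subsequence of Lemma 3, the two archetype matrices are eventually equal. This suffices, for the following reason. No admissible sequence can then consist of data sets with non-unique archetypes. So uniqueness holds for all sufficiently large generic data sets in $\Omega$ whose empirical measure lies in some fixed weak neighbourhood of $\mu$. That neighbourhood contains one defined by finitely many bounded continuous test functions, and Hoeffding's inequality gives the bound.

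*The case $K=2$.* Take observations satisfying (2.3) near each end of $P^*$. Their reconstructions are eventually distinct, so the two optimal segments lie on one line $\Lambda$.

Each segment equals $H\cap\Lambda$. Otherwise $H\cap\Lambda$ would extend beyond an endpoint, and some observation would project onto $\Lambda$ beyond that endpoint. Extending the segment would then lower the loss.

*The case $K\ge3$.* Now $\dim P^*\ge2$. Facets of $P^*$ are taken within its affine hull. Write $\pi=\pi_{P^*}$ and $\rho(x)=x-\pi(x)$, and define the relatively open sets

$$U_k=\{x\in\Omega:\pi(x)\notin\operatorname{conv}\{z_l^*:l\ne k\}\}.$$

Suppose that a facet $F\ni z_k^*$ meets $\operatorname{int}\Omega$. Then its relative interior lies in $\operatorname{int}\Omega$. Take $y$ in this relative interior, close to $z_k^*$. For each $\nu$ in the normal cone of $P^*$ at $y$ and all small $t>0$,

$$y+t\nu\in U_k,\qquad \rho(y+t\nu)=t\nu. \tag{3.2}$$

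We claim that every facet meets $\operatorname{int}\Omega$. For strictly convex $\Omega$ this holds because a facet contains a segment.

Let $\Omega$ be smooth. Let $s(x)$ be the vector of convex weights of least norm with $Z^*s(x)=\pi(x)$. This map is semi-algebraic, hence measurable. Optimality of $Z^*$ with $s(\cdot)$ fixed shows that
$$w_j^*=\int s_j(x)\rho(x)\,d\mu$$
lies in the normal cone of $\Omega$ at $z_j^*$. Suppose that a facet $F$ misses $\operatorname{int}\Omega$. It then lies in a supporting hyperplane $h$ of $\Omega$, with outer normal $\nu_h$. By smoothness, $w_j^*$ is a non-negative multiple of $\nu_h$ whenever $z_j^*\in h$.

If $P^*\subset h$, this contradicts $\sum_j\nu_h\cdot w_j^*=\int\nu_h\cdot\rho\,d\mu<0$. So $P^*\cap h=F$. Choose a vertex $z_k^*$ of $F$, another facet $F_2\ni z_k^*$, and a vertex $z_l^*\in F\setminus F_2$. Since $h$ is the only supporting hyperplane at $z_k^*$, the facet $F_2$ meets $\operatorname{int}\Omega$. Also $\rho(x)\perp z_k^*-\pi(x)$ whenever $s_k(x)>0$. Therefore

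$$0=w_k^*\cdot(z_l^*-z_k^*)=\int s_k(x)\,\rho(x)\cdot(z_l^*-\pi(x))\,d\mu .$$

The integrand is nowhere positive. It is negative near a point (3.2) formed with $F_2$ and its outer normal within $\operatorname{aff}P^*$. This contradiction proves the claim.

Now fix any $k$. By (3.2), the span of $\rho(U_k)$ contains every vector orthogonal to a facet through $z_k^*$. The affine hulls of these facets meet only in $z_k^*$, so this span is $\mathbb R^M$.

Choose $M$ points of $U_k$ with independent residuals, and approximate them by observations satisfying (2.3). Eventually these observations have independent residuals and, by the definition of $U_k$, positive $k$th weights in both solutions. Then (3.1) gives $z_k=z_k'$. □

The population problem need not have a unique solution. For the uniform distribution on a ball it has a continuum of them, by symmetry, yet a large sample has only one with overwhelming probability. The theorem also covers mixtures that fill a polytope and are observed with independent noise uniform on a ball, since the support is then smooth.

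**Noise-free mixtures:** Without noise the residuals vanish in the limit, so we must count observations in thin layers along the boundary.

**Theorem 4.** *If $\Omega$ is a polytope with exactly $K$ vertices and the density on $\Omega$ lies between two positive constants, then the archetypes are unique with probability tending to one.*

*Proof.* Let $v_1,\dots,v_K$ be the vertices. A growing sample is almost surely admissible, and in Lemma 3 we must have $P^*=\Omega$. So for each $\delta>0$, with probability tending to one, every solution can be labelled with $\|z_j-v_j\|<\delta$ for all $j$.

For each facet $G$ of $\Omega$ and each vertex $v_k\in G$, fix a closed ball $B_{kG}$ centred in the relative interior of $G$. Choose it to miss the other facets and $\operatorname{conv}\{v_l:l\ne k\}$.

As $\delta\to0$, residuals tend to zero uniformly, and every limit of unit residuals from $B_{kG}\cap\Omega$ is an outer normal of $\Omega$ at a point of $B_{kG}$. Thus for small $\delta$, any observation in $B_{kG}$ has positive $k$th weight in every solution. If it lies outside $P$, its residual direction is as close as we wish to the normal of $G$. The normals of the facets through $v_k$ span $\mathbb R^M$. By Theorem 1 and (3.1), it therefore suffices that each $B_{kG}$ contains more than $\kappa$ observations outside $P$.

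Fix $\varepsilon>0$. Let $d_G$ be the distance to the hyperplane of $G$, which is affine on $\Omega$. The number of observations in $B_{kG}$ with $d_G<b/N$ is binomial, and for large $N$ its mean is at least a constant times $b$. Choose $b$ so that, for large $N$, all these counts exceed $\kappa$ with probability at least $1-\varepsilon$.

Let $g_j$ be an affine function that is non-negative on $\Omega$ and vanishes there only at $v_j$. Consider the event that, for some pair $v_j\in G$, some observation satisfies

$$d_G\le3b/N\quad\text{and}\quad g_j\le3\eta. \tag{3.3}$$

Each such region has volume $O(b\eta^{M-1}/N)$. Since $M\ge2$, we can choose $\eta>0$ so that this event has probability at most $\varepsilon$. Then take $\delta$ small enough that $g_j(z_j)\le\eta$ for all $j$.

If $v_j\in G$ and $d_G(z_j)\le b/N$, Markov's inequality for the weights $c_j$ produces an observation satisfying (3.3). If $v_j\notin G$, then $d_G(z_j)$ is bounded away from zero for small $\delta$. So outside the event above we have $d_G>b/N$ on $P$, and all the counted observations lie outside $P$. The failure probability is at most $2\varepsilon+o(1)$. □

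**Clustered data:** Genericity alone does not give uniqueness. Osting et al. [5, Remark 1.3] picture a data set whose optimal triangle has a movable vertex. The construction below has the same feature. We prove that it survives every small perturbation of the data and is compatible with (1.2) and (1.3).

**Theorem 5.** *For $M=2$, $K=3$ and some $N$, there is a non-empty open set of data matrices on which both of the following hold.*

*(i) A solution satisfies (1.2) and (1.3), and a continuum of solutions with other archetypes has the same reconstruction.*

*(ii) A solution $(C,S)$ satisfies (1.2), and $(CQ^{-1},QS)$ is a solution for a matrix $Q$ that is not a permutation.*

*Proof.* Let $X_0$ consist of $m$ copies of each of $p_\pm=(\pm4,0)$ and $q=(0,3)$, and one copy of each of $a_\pm=(\pm12,4)$ and $q_0=(0,7/2)$. Its hull is the trapezoid with vertices $p_\pm,a_\pm$. For large $m$, the triangle with vertices $p_\pm+(\pm40,20)/m$ and $(0,4)$ shows that

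$$f^*(X_0)\le160-800/m+4000/m^2. \tag{3.4}$$

Take any sequence of solutions with $m\to\infty$. By (3.4), every limit triangle contains $p_\pm$ and $q$. The points $p_\pm$ are extreme in the trapezoid, so they are two of its vertices. The third vertex must then lie in $T=[-4/3,4/3]\times[3,4]$.

Label the archetypes $z_-,z_+,z_3$, with $z_\pm\to p_\pm$. We have $(a_\pm-p_\pm)\cdot(t-p_\pm)<0$ for all $t\in T\cup\{p_\mp\}$. Hence, for large $m$,

$$(a_\pm-z_\pm)\cdot(z-z_\pm)<0\qquad\text{for }z\in\{z_3,z_\mp\}, \tag{3.5}$$

and $a_\pm$ is reconstructed as $z_\pm$.

Write $z_\pm=p_\pm+(\pm\xi_\pm,\eta_\pm)/m$. Feasibility gives $\eta_\pm\ge0$ and $\xi_\pm\le2\eta_\pm$. The squared error at $a_\pm$ is at least $80-(16\xi_\pm+8\eta_\pm)/m$.

Let $\sigma_\pm$ be the weight of $z_\pm$ in the reconstruction of $p_\pm$, so that $\sigma_\pm\to1$. That reconstruction has height at least $\sigma_\pm\eta_\pm/m$. Adding these errors,

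$$m\,(f^*(X_0)-160)\ \ge\ \sum_\pm\Big[16(2\eta_\pm-\xi_\pm)+\Big(\sigma_\pm\eta_\pm-\frac{20}{\sigma_\pm}\Big)^2-\frac{400}{\sigma_\pm^2}\Big].$$

Comparison with (3.4) yields $(\xi_\pm,\eta_\pm)\to(40,20)$. So $p_\pm$ eventually lies strictly below the edge $[z_-,z_+]$ and projects into its relative interior.

We can therefore fix a large $m$ for which every solution satisfies (3.5), $\|(\xi_\pm,\eta_\pm)-(40,20)\|<1$, and

$$r_n\cdot(z_3-y_n)<0\qquad\text{for }a_\pm\text{ and all copies of }p_\pm. \tag{3.6}$$

As $X\to X_0$, solutions for $X$ accumulate only at solutions for $X_0$. These strict inequalities thus hold for all solutions whenever $X$ is close enough to $X_0$. Fix such an $X$ and a solution, and keep the names of the perturbed observations.

By (3.5), $z_\pm$ lies on the boundary of $H$, since otherwise moving it away from $z_\mp$ would lower the loss. For $X$ close enough to $X_0$, its location forces it to be a combination of $a_\pm$ and copies of $p_\pm$ alone, with positive weight on some copy of $p_\pm$.

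By (2.1), the observations in (3.6) are reconstructed on $[z_-,z_+]$. We may therefore replace $z_3$ by any $t\in H$ for which the new triangle contains $q_0$ and all copies of $q$. No error increases, so every such triangle is optimal, and all of them give the same reconstruction. This applies to $t=q_0$ and to all $t$ near $(0,15/4)$.

In each case write $t$ as a combination of $a_-,a_+,q_0$, with positive weight on $q_0$. Then $q_0$ and suitable copies of $p_-$ and $p_+$ verify (1.2).

For $t=q_0$, the observations $a_-,a_+,q_0$ verify (1.3), which proves (i). For $t=(0,15/4)$, every observation that uses $t$ lies in the interior of the triangle and uses all three archetypes. Theorem 2(ii) then proves (ii). □

Part (ii) shows that [2, Theorem 1] is false as stated. Its proof infers $Q\ge0$ from the feasibility of $S$ and $QS$, and this inference needs a further hypothesis such as (1.3). Part (i) is consistent with the absence of rotations proved in [3], but shows that it does not amount to uniqueness. It also shows that one separating observation per pair cannot suffice in Theorem 2(i).

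## 4. DISCUSSION

We have strengthened the absence of rotational ambiguity in AA to uniqueness among all global minimizers. For generic data this follows from a count of separating observations, and for large samples from smooth or strictly convex bodies it holds without any condition on the factors. Theorem 5 shows that some hypothesis beyond genericity is unavoidable.

Several questions remain open. We do not claim that the threshold $8K^2$ is optimal. Theorem 1 gives no information when almost no observation is passive, which the bound $KM$ does not rule out in very high dimension, and we do not know whether the whole reconstruction is generically unique. Distributions with unbounded support fall under Theorems 1 and 2 but not under Theorems 3 and 4. Finally, the results concern global minimizers and do not guarantee that a local algorithm finds one.
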